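\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Recovery Guarantees for Polynomial-Kernel Clustering of\\ Log-Concave Mixtures at Polylogarithmic Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a kernel can classify the components of a non-parametric mixture from labelled data, can the components be found efficiently without labels? We give a positive answer for polynomial kernels of every fixed degree, when the components are arbitrary log-concave distributions or polynomial images of such distributions. Let $\alpha$ be the smallest mixing weight and $n$ the sample size. If some function in the kernel's feature space fits the labels with error at most $\alpha^2/\operatorname{polylog}(n)$, then a semidefinite program recovers the planted partition exactly, with time and sample size polynomial in the dimension and in $1/\alpha$. The components may share their means and covariances. A polylogarithmic condition is needed even if the mixture is known. The main step is a sum-of-squares proof that a low-degree polynomial cannot split a log-concave measure into two clusters. It rests on a localization principle for Hilbert-valued polynomials that loses only a logarithm of the dimension.
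\end{abstract}

\section{INTRODUCTION}

Kernel clustering is motivated by an analogy with classification. Groups that are hard to tell apart in the input space may be easy to tell apart after a non-linear feature map. A classifier needs only one good direction in feature space, since the labels point to it. A clustering algorithm has to find that direction among a very large number of irrelevant ones. It is therefore unclear whether a kernel that suffices for classification also suffices for clustering, especially when the components have no parametric form.

The available non-parametric guarantees ask for much more than one good direction. \citet{VBLG} determine the separation, in maximum mean discrepancy (MMD), at which kernel linkage and farthest-first kernel $k$-means recover the planted partition. Their condition makes every distance within a cluster smaller than every distance between clusters. They also show that no separation ratio of this kind suffices for kernel $k$-means, and they call for a description of the mixtures that a given algorithm can recover. \citet{SWY} analyze spectral clustering when the kernel similarity between components is small compared with a measure of their indivisibility. \citet{ADXR} give general identifiability conditions, but no polynomial-time guarantee in high dimension.

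The algorithmic literature obtains polynomial dependence on the dimension, and its standard non-parametric model has log-concave components. For this model, algorithms are known when the means are far apart \citep{AM,KSV,KS,DKLP}. The moment certificates behind the sum-of-squares approach to that case \citep{HL,KS} were recently obtained at the optimal scale by \citet{Sto}. Affine-invariant separation of means or covariances can be exploited for Gaussians \citep{BV,BK,DHKK}, and in quasi-polynomial time for some further families, such as affine images of $\ell_p$ balls \citep{BKRTV}. \citet{BX} show that two log-concave components with sufficiently different means or covariances admit a quadratic classifier, and ask when the components can be recovered from unlabelled samples. All these conditions involve only the first two moments. To our knowledge, no polynomial-time guarantee was available for general log-concave components separated by a kernel of higher degree.

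\subsection{Contributions}

\textbf{From classification to clustering.} We fix the degree of a polynomial kernel and measure separation by the error $\eps$ of its best least-squares fit to the labels.
\begin{enumerate}[topsep=0pt]
\item We show that a semidefinite program \textbf{learns the ideal kernel} from unlabelled data. It estimates the indicator that two points have the same label with mean squared error $\eps\operatorname{polylog}(d)$ in dimension $d$ (Theorem~\ref{thm:kernel}). For the quadratic kernel and log-concave components the error is $O(\eps)$. Neither bound depends on the number of components.
\item We deduce \textbf{exact recovery in polynomial time} when $\eps\le\alpha^2/\operatorname{polylog}(n)$ (Theorem~\ref{thm:exact}). This covers all log-concave components and their images under polynomial maps of bounded degree, so the clusters may be curved.
\item We show that a polylogarithmic factor is \textbf{necessary}, even for a procedure that knows the mixture (Theorem~\ref{thm:lower}).
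\end{enumerate}

\noindent\textbf{Log-concave measures.} The guarantees follow from two results about a single component.
\begin{enumerate}[topsep=0pt]
\setcounter{enumi}{3}
\item We give a \textbf{sum-of-squares certificate of indivisibility} for polynomials of any degree under any log-concave measure. Its degree does not depend on the dimension (Theorem~\ref{thm:cert}).
\item We prove a \textbf{localization principle for Hilbert-valued polynomials} with loss $O(\log d)$ (Theorem~\ref{thm:loc}).
\end{enumerate}

\section{FORMAL SETTING AND BACKGROUND}

We use the notation of \citet{VBLG}. A mixing measure $\Lambda=\sum_{k=1}^K\lambda_k\delta_{\gamma_k}$ defines the mixture $\Gamma=\sum_k\lambda_k\gamma_k$ on $\R^d$. A labelled point $(X,Z)$ is generated by drawing $Z=k$ with probability $\lambda_k$ and then $X\sim\gamma_k$. We observe $n$ independent points $x_1,\dots,x_n$ without their labels. The labels define the \textbf{planted partition} $\sigma^*$, and $\Gamma_n$ denotes the empirical measure of the points. We write $|\cdot|$ for the Euclidean norm, and $\Var_\nu F=\int|F-\int F\,d\nu|^2d\nu$ for vector-valued $F$.

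\textbf{Components.} A probability measure is \emph{log-concave} if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. Its \emph{dimension} is that of this hull, and point masses are included. The class is closed under products, affine maps, conditioning on convex sets and weak limits \citep{Bor}.

\begin{definition}[\textbf{Model}]
The class $\mathfrak L_s(\alpha)$ consists of the mixing measures with $\lambda_k\ge\alpha$ for all $k$, in which each $\gamma_k$ is the image of a log-concave measure on $\R^d$ under a polynomial map $\R^d\to\R^d$ of degree at most $s$.
\end{definition}

The measures and the maps are unknown and may vary with $k$. The case $s=1$ is that of all log-concave mixtures. Latent variables of larger dimension are covered by padding the data with zeros.

\textbf{Separation.} The reproducing kernel Hilbert space of $(1+\ip{x,y})^t$ is the space $V_t$ of polynomials of degree at most $t$ on $\R^d$. Let $e_1,\dots,e_K$ be the standard basis of $\R^K$.

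\begin{definition}[\textbf{Supervised error}]
\[
\eps_t(\Lambda)=\min_{p\in V_t^K}\ \max_{k\le K}\ \Big(\int|p-e_k|^2\,d\gamma_k\Big)^{1/2}.
\]
\end{definition}

This quantity is affine invariant, and no bound is placed on the norm or the gradient of $p$. For $K=2$ it is essentially the inverse of the kernel Fisher ratio \citep{Mika},
\[
\Delta_t=\sup_{p\in V_t}\frac{|\int p\,d\gamma_1-\int p\,d\gamma_2|}{\max_k(\Var_{\gamma_k}p)^{1/2}},
\]
which is an MMD normalized by the spread within the components. Indeed, normalizing $p$ to have means $1$ and $0$ and using $(p,1-p)$ gives $\eps_t\le\sqrt2/\Delta_t$. Conversely, $\Delta_t\ge1/(2\eps_t)$ if $\eps_t\le1/4$.

\textbf{Moments of polynomials.} We use the following inequality of \citet[Theorem 7]{CW}. If $\nu$ is log-concave, $F$ is a polynomial map of degree at most $r$ into a Euclidean space, and $q\ge2$, then
\begin{equation}\label{eq:cw}
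\|F\|_{L^q(\nu)}\le C_r\,q^{r}\,\|F\|_{L^2(\nu)},
\end{equation}
where $C_r$ depends only on $r$. The same bound holds for each $\gamma_k$ with $r$ replaced by $sr$.

\textbf{Background on sums of squares.} Regard the coefficients of $f\in V_t$ as indeterminates, so that $f(x)$ is a linear form for each $x$. A \emph{pseudo-expectation of degree $2M$ over $V_t$} is a linear functional $\pE$ on the polynomials of degree at most $2M$ in these indeterminates, such that $\pE1=1$ and $\pE P^2\ge0$ whenever $\deg P\le M$. These are semidefinite constraints. We write $P\preceq Q$ if $Q-P$ is a sum of squares of polynomials of degree at most $M$, in which case $\pE P\le\pE Q$.

Suppose that $P(f,x)$ has degree at most $M$ in $f$ and at most $r$ in $x$. Factoring the pseudo-moment matrix gives a polynomial map $F_P$ of degree at most $r$, with values in a Euclidean space, such that
\begin{equation}\label{eq:gram}
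\pE\,P(f,x)P(f,y)=\ip{F_P(x),F_P(y)}.
\end{equation}
In particular, any inequality between quadratic forms on $V_r$ may be applied to $P(f,\cdot)$ under $\pE$.

\section{RECOVERY GUARANTEES FOR POLYNOMIAL-KERNEL CLUSTERING}

\textbf{Identifiability.} Perfect classification alone does not identify the clusters. The two halves of a Gaussian are log-concave and are separated by a hyperplane, yet every hyperplane through the mean gives the same mixture. Small supervised error is a stronger property. It says that, for every assignment of signs to the components, some $f\in V_t$ is close to these signs. The anti-concentration inequality of \citet{CW} gives a converse: a polynomial that is close to $\{\pm1\}$-valued is nearly constant on every component. The clusters are thus determined by the polynomials with $f^2\approx1$. The difficulty is to find these polynomials.

Throughout, we set
\begin{equation}\label{eq:par}
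\tau=st,\qquad M=2^{\tau+1},\qquad L=1+\lceil\log_2d\rceil,\qquad
A=\begin{cases}1&\text{if }\tau=2,\\ L^{\tau(\tau+2)}&\text{otherwise.}\end{cases}
\end{equation}
The letters $c,C$ denote positive constants that depend only on $s$ and $t$ and may change between occurrences.

\textbf{Algorithms.} Let $B=B(s,t)$ be a sufficiently large constant.
\begin{itemize}[topsep=0pt]
\item \textbf{Kernel learning ($\mathcal A_{\rm KER}$).} Given a sample and $\eps>0$, optimize over pseudo-expectations of degree $2M$ over $V_t$. With $g(x,y)=\pE f(x)f(y)$, the program is
\begin{equation}\label{eq:sdp}
\text{minimize }\iint g^2\,d\Gamma_n\,d\Gamma_n
\quad\text{subject to}\quad
\pE\!\int(f^2-1)^2d\Gamma_n\le B\eps^2,\quad \pE\!\int f^{2M}d\Gamma_n\le B.
\end{equation}
Return the kernel $\widehat g$ of an optimal solution.
\item \textbf{Clustering ($\mathcal A_{\rm CLU}$).} Split the indices into three blocks of nearly equal size and run $\mathcal A_{\rm KER}$ on each block. For every pair $i\ne j$, take the kernel $\widehat g$ of the first block that contains neither index, and join $i$ to $j$ if $\widehat g(x_i,x_j)>1/2$. Return the connected components.
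\end{itemize}
Neither algorithm needs to know $K$. For fixed $s$ and $t$, \eqref{eq:sdp} is a semidefinite program of size polynomial in $d$. We count arithmetic operations, and Appendix~\ref{app:rec} explains why an approximate solution is enough.

Searching for labels that can be fitted well is the idea of discriminative clustering \citep{BH}, which has been analyzed for linear features by \citet{FPB} and \citet{DDW}. A version of the loss $(f^2-1)^2$ is used for linear $f$ by \citet{WYD}. Minimizing a Hilbert--Schmidt norm in order to spread a pseudo-expectation over all clusters follows \citet{HL}.

\textbf{Main results.} The first result says that $\widehat g$ approximates the ideal kernel $\mathbf 1\{Z=Z'\}$ of \citet{CSEK}.

\begin{theorem}[\textbf{Learning the ideal kernel without labels}]\label{thm:kernel}
Let $\Lambda\in\mathfrak L_s(\alpha)$, and let $\eps\in(0,1/2]$ satisfy $\eps\ge\eps_t(\Lambda)$. With probability at least $1-C(d+1)^{2tM}/(\alpha\eps^2n)$, the program \eqref{eq:sdp} is feasible and
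\begin{equation}\label{eq:ideal}
\E\big(\widehat g(X,X')-\mathbf 1\{Z=Z'\}\big)^2\le CA\eps ,
\end{equation}
where the expectation is over two new independent labelled points.
\end{theorem}

Thresholding $\widehat g$ at $1/2$ therefore errs on at most a $4CA\eps$ fraction of the pairs. For two log-concave components and the quadratic kernel, a constant Fisher ratio gives any fixed accuracy in every dimension.

\begin{theorem}[\textbf{Sufficient conditions for exact recovery}]\label{thm:exact}
For all $s,t\ge1$ there are $c,C>0$ with the following property. Let $\Lambda\in\mathfrak L_s(\alpha)$ and $n\ge(2d/\alpha)^C$, and suppose that
\begin{equation}\label{eq:suff}
\eps_t(\Lambda)\le\eps:=\frac{c\,\alpha^2}{(\log n)^{\tau(\tau+6)}}.
\end{equation}
Then $\mathcal A_{\rm CLU}$ with parameter $\eps$ runs in time $n^C$ and returns the planted partition with probability at least $1-n^{-1/2}$.
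\end{theorem}

The next result shows that the logarithmic factor cannot be removed and that its exponent must grow with $t$.

\begin{theorem}[\textbf{Necessity of a polylogarithmic factor}]\label{thm:lower}
For all $t,d\ge1$ and $n\ge8$ there is $\Lambda\in\mathfrak L_1(1/2)$ with $\eps_t(\Lambda)\le C(\log n)^{-\lceil t/2\rceil}$ such that no procedure, even one that knows $\Lambda$, returns the planted partition with probability greater than $2e^{-\sqrt n/2}$.
\end{theorem}

For weights bounded below, the supervised error that guarantees exact recovery is thus an inverse power of $\log n$, both for an oracle and for a polynomial-time algorithm that sees no labels. The factor $\alpha^2$ in \eqref{eq:suff} can be replaced by $\alpha^\delta$ for any fixed $\delta>0$, at the cost of larger exponents. To see this, apply Theorem~\ref{thm:exact} in degree $(2q-1)t$ with $q=\lceil2/\delta\rceil$, and use Lemma~\ref{lem:amp}.

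\textbf{Examples.} Each of the following balanced mixtures is recovered exactly once $r$ exceeds a fixed power of $\log n$, also after an unknown invertible affine transformation. In the first two we take $r\le d$.
\begin{itemize}[topsep=0pt]
\item \emph{Equal means and covariances.} Let $\gamma_1$ be standard Gaussian, and obtain $\gamma_2$ by making the first $r$ coordinates uniform on $[-\sqrt3,\sqrt3]$. All moments up to order three agree. The sum of the fourth powers of these coordinates gives $\Delta_4\ge c\sqrt r$.
\item \emph{No Euclidean margin.} Let $\gamma_1,\gamma_2$ be uniform on concentric balls of radii $1$ and $1+r/d$. On the unit ball, $|x|^2$ has mean $d/(d+2)$ and standard deviation at most $2/(d+2)$, so $\Delta_2\ge r/4$. If $r\ll\sqrt d$, the relative Frobenius distance between the covariances tends to zero.
\item \emph{Curved clusters.} Let $\gamma_k$ be the law of $(Y,Q(Y)+kr+W)$. Here $Y$ is log-concave, $Q$ is an unknown polynomial of degree $s$, and $W$ is independent log-concave noise of variance one. The polynomial $(y,z)\mapsto z-Q(y)$ gives $\Delta_s\ge r$.
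\end{itemize}

\section{CERTIFYING THAT A COMPONENT CANNOT BE SPLIT}

The identifiability argument above concerns one polynomial at a time. To analyze \eqref{eq:sdp}, we need a version that holds for pseudo-expectations. In this section $\tau\ge1$ is arbitrary, $M,L,A$ are as in \eqref{eq:par}, and constants depend only on $\tau$. For $\eta>0$ put
\[
q_\eta(y)=\eta\,(1+y^{2M})+\eta^{-1}(y^2-1)^2 .
\]

\begin{theorem}[\textbf{Certifiable indivisibility}]\label{thm:cert}
For every log-concave $\nu$ on $\R^d$, every pseudo-expectation of degree $2M$ over $V_\tau$ and every $\eta>0$,
\[
\pE\,\Var_\nu f\le CA\ \pE\int q_\eta(f)\,d\nu .
\]
\end{theorem}

The proof lowers the degree by differencing between dilates, as in the classical proof of the Darmois--Skitovich theorem. Let $X,X'\sim\nu$ be independent, let $N$ be a large integer, and condition on $U=X'+X/N$. The conditional law of $X$ is again log-concave. As a function of $X$, the combination $f(X)-(-N)^\tau f(X')$ has degree at most $\tau-1$. After $\tau$ such steps we reach an integer combination of values of $f$ that is constant, and in which every coefficient except that of $f(X)$ is divisible by $N$. If all these values are signs, reduction modulo $2N$ shows that $f(X)$ is constant under the last conditional law.

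It remains to undo the conditioning. By \eqref{eq:gram}, a pseudo-expectation behaves like a polynomial $F$ with values in a Euclidean space of very large dimension, and we must control the part of its variance that $U$ reveals. For $\theta>0$ define the residual variance
\[
R^\theta_\nu(F)=\E\,\big|F(X)-\E[F(X)\mid X'+\theta X]\big|^2,\qquad X,X'\sim\nu\text{ independent}.
\]
By \eqref{eq:cw}, there is $\kappa=\kappa(\tau)\ge1$ such that $\int|F|^4d\nu\le\kappa(\int|F|^2d\nu)^2$ for all log-concave $\nu$ and all polynomial maps $F$ of degree at most $\tau$.

\begin{theorem}[\textbf{Hilbert-valued localization}]\label{thm:loc}
Let $F:\R^d\to\R^D$ be a polynomial map of degree at most $\tau$, let $\psi\ge0$ be a Borel function, and let $0<\theta\le1/(784\kappa L^2)$. Suppose that $R^\theta_\nu(F)\le\int\psi\,d\nu$ for every log-concave $\nu$ on $\R^d$. Then, for every log-concave $\nu$ on $\R^d$,
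\[
\Var_\nu F\le4L\int\psi\,d\nu .
\]
\end{theorem}

The bound does not depend on $D$. Classical localization \citep{GM,LS,Gro} cuts $\nu$ into log-concave pieces of dimension $m$ while preserving $m$ integrals, so it cannot preserve the mean of $F$ when $D\ge d$. We preserve a random projection of the mean instead. In dimension $2m$, an entropy inequality of \citet{CZ} shows that $X'+\theta X$ carries at most $2m\theta$ nats of information about $X$. The part of $F$ that it reveals therefore has low complexity, and $m$ random constraints control that part. In this way we halve the dimension at small cost, and we do so $L-1$ times. The step is related to the low-$M^*$ estimate of \citet{Mil} and to the information bounds on selection bias of \citet{RZ}.

\section{ESTIMATING THE BAYES PARTITION}

Once the planted partition is known, any estimator of the weights and components that uses labels can be computed from the unlabelled sample. The learned kernel also classifies new points directly. Let $\widehat g$ be the kernel of the first block. From each returned cluster pick a point $z_k$ outside that block, and set
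\[
\widehat\sigma(x)=\argmax_k\ \widehat g(x,z_k).
\]
The Bayes partition is $\sigma_{\rm Bayes}(x)=\argmax_k\mathbb P(Z=k\mid X=x)$.

\begin{corollary}[\textbf{Estimating the Bayes partition}]\label{cor:bayes}
Under the conditions of Theorem~\ref{thm:exact}, the following holds with probability at least $1-2n^{-1/2}$, up to a permutation of the labels. A new point satisfies $\mathbb P(\widehat\sigma(X)\ne Z)\le1/n$, and $\widehat\sigma=\sigma_{\rm Bayes}$ outside a set of $\Gamma$-measure at most $2/n$.
\end{corollary}

\section{DISCUSSION AND FUTURE WORK}

The inductive bias of \eqref{eq:sdp} has a simple description: within our model, it recovers every mixture whose labels the kernel fits well enough. This is consistent with the negative results of \citet{VBLG}, which concern algorithms that work with the distances of a fixed kernel. Our algorithm uses only the function space of the kernel and learns the distances. The two settings are not nested, since their results allow components of any shape and use the Gaussian kernel.

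\textbf{The logarithm of the dimension.} Theorem~\ref{thm:lower} concerns exact recovery. For approximate recovery, we do not know whether $A$ can be replaced by a constant when $\tau\ge3$. The best exponent of $\log n$ in \eqref{eq:suff} is also open.

\textbf{Other forms of separation.} A small supervised error in bounded degree does not follow from a small overlap. For example, it fails for two centered Gaussians on the line with very different variances, a type of separation that \citet{BK} and \citet{DHKK} can handle. Covering this type for general polynomials seems to require certificates for the full Carbery--Wright inequality.

\textbf{Running time.} The exponent of the running time is exponential in $\tau$, so the algorithm is not practical. A better dependence on $\tau$ would be a step towards the Gaussian kernel, whose polynomial approximations have growing degree.

\appendix

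\section{Hilbert-valued localization (Proof of Theorem \ref{thm:loc})}

The first two lemmas are known in essence \citep{CZ,GM,Gro}. We prove them in the form that we need. Mutual information is denoted by $I$.

\begin{lemma}[\textbf{Little information is revealed}]\label{lem:info}
Let $\nu$ be log-concave of dimension $r$, let $X,X'\sim\nu$ be independent, and let $U=X'+\theta X$ with $\theta>0$. Then $I(X;U)\le r\theta$, and the conditional law of $X$ given $U$ is almost surely log-concave.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise, after an affine change of variables, $\nu$ has a density $e^{-V}$ on $\R^r$. Let $\mathsf h$ denote differential entropy and put $Y=U/(1+\theta)$. Non-negativity of relative entropy and convexity of $V$ give
\[
\mathsf h(Y)\le\E V(Y)\le\frac{\E V(X')+\theta\,\E V(X)}{1+\theta}=\mathsf h(X').
\]
Hence $I(X;U)=\mathsf h(U)-\mathsf h(X')\le r\log(1+\theta)\le r\theta$. Given $U=u$, the density of $X$ is proportional to $e^{-V(x)-V(u-\theta x)}$, which is log-concave.
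\end{proof}

A \emph{decomposition} of $\nu$ is a random probability measure $\nu_\omega$ with $\E\nu_\omega=\nu$.

\begin{lemma}[\textbf{Localization with $m$ constraints}]\label{lem:bisect}
Let $\nu$ be log-concave, let $m\ge1$, and let $\Phi\in L^1(\nu;\R^m)$ have mean zero. There is a decomposition of $\nu$ such that, almost surely, $\nu_\omega$ is log-concave of dimension at most $m$ and $\int\Phi\,d\nu_\omega=0$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ has a density on $\R^r$ with $r>m$. We build successively finer partitions of $\R^r$ into $2^j$ convex cells of positive measure, on each of which $\Phi$ integrates to zero.

Let $S$ be a cell, and let $b$ and $\Sigma$ be the mean and covariance of $\nu$ conditioned on $S$. Write $\sigma_{m+1}(\Sigma)$ for the $(m+1)$-st largest eigenvalue. On the unit sphere of the span of the top $m+1$ eigenvectors, the map
\[
u\longmapsto\int_{S\cap\{\ip{u,x-b}>0\}}\Phi\,d\nu\in\R^m
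\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $u$. Cut $S$ by the hyperplane $\ip{u,x-b}=0$. Both parts have positive measure, because the hyperplane passes through the mean.

Let $X$ have law $\nu$ conditioned on $S$, and let $b'$ be the mean of the part that contains $X$. By the law of total variance, the cut lowers the expected trace of the covariance by
\[
\E|b'-b|^2\ge\big(\E|\ip{u,b'-b}|\big)^2=\big(\E|\ip{u,X-b}|\big)^2\ge c_0\ip{u,\Sigma u}\ge c_0\,\sigma_{m+1}(\Sigma).
\]
Here $c_0>0$ is an absolute constant, obtained from \eqref{eq:cw} and H\"older's inequality.

Now draw $\omega\sim\nu$. Let $\nu_j$ be $\nu$ conditioned on the cell of the $j$-th partition that contains $\omega$, and let $\Sigma_j$ be its covariance. We have shown that $c_0\sum_j\E\,\sigma_{m+1}(\Sigma_j)\le\tr\Sigma_0$. Thus $\sigma_{m+1}(\Sigma_j)\to0$ almost surely. Let $\nu_\omega$ be the conditional law of $\nu$ given the $\sigma$-field generated by all the partitions. Apply martingale convergence to a countable convergence-determining family of functions, to the monomials of degree at most two, and to $\Phi$. Almost surely, $\nu_j\to\nu_\omega$ weakly, the covariances converge, and $\int\Phi\,d\nu_\omega=0$. So $\nu_\omega$ is log-concave and its covariance has rank at most $m$.
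\end{proof}

In the next two lemmas, $F:\R^d\to\R^D$ is a polynomial map of degree at most $\tau$, and $\delta=14\sqrt{\kappa\theta}$. In both proofs we subtract a constant so that $\int F\,d\nu=0$. With $X,X',U$ as in Lemma~\ref{lem:info}, we write
\[
v=\Var_\nu F,\qquad a(U)=\E[F(X)\mid U].
\]
By Jensen's inequality, $\E|a(U)|^4\le\E|F(X)|^4\le\kappa v^2$. We may assume that $v>0$.

\begin{lemma}[\textbf{Halving the dimension}]\label{lem:half}
Let $\nu$ be log-concave of dimension at most $2m$, where $m\ge1$. There is a decomposition of $\nu$ into log-concave measures of dimension at most $m$ such that
\[
(1-\delta)\Var_\nu F\le\E\Var_{\nu_\omega}F+2R_\nu^\theta(F).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the decomposition.} Put $H(x)=\E\,a(X'+\theta x)$, so that $H\in L^2(\nu;\R^D)$ has mean zero. For each of the finitely many matrices $G\in\{\pm1\}^{m\times D}$, apply Lemma~\ref{lem:bisect} to $\Phi=GH$. Draw $G$ uniformly and then draw a measure from the corresponding decomposition. Let $\omega$ record both choices. This defines a decomposition $\nu_\omega$ with $\E[\nu_\omega\mid G]=\nu$. The vector $h_\omega=\int H\,d\nu_\omega$ satisfies $Gh_\omega=0$. We will show that $h_\omega$ itself is small.

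\emph{Step 2: two draws from one piece.} Given $\omega$, draw $X_1,X_2$ independently from $\nu_\omega$. Draw $X_1',X_2'\sim\nu$ independently of each other and of everything else. Set
\[
U_i=X_i'+\theta X_i,\qquad a_i=a(U_i),\qquad w=a_1+a_2.
\]
For each $i$ separately, $(X_i,U_i)$ has the law of $(X,U)$ and is independent of $G$. Hence $\E|Ga_i|^2=m\,\E|a(U)|^2$. Given $\omega$, the vectors $a_1,a_2$ are independent with mean $h_\omega$. Therefore $\E\ip{a_1,a_2}=\E|h_\omega|^2$ and $\E\ip{Ga_1,Ga_2}=\E|Gh_\omega|^2=0$. It follows that
\begin{equation}\label{eq:bias}
\E\big[m|w|^2-|Gw|^2\big]=2m\,\E|h_\omega|^2 .
\end{equation}
We have $I(G;U_1)=0$, and $(G,U_1)\to X_2\to U_2$ is a Markov chain. The chain rule, data processing and Lemma~\ref{lem:info} give
\begin{equation}\label{eq:mi}
I(G;w)\le I(G;U_1,U_2)=I(G;U_2\mid U_1)\le I(G,U_1;U_2)\le I(X_2;U_2)\le2m\theta .
\end{equation}

\emph{Step 3: little information implies little bias.} For a fixed $z\in\R^D$, each row $G_j$ satisfies $\E\ip{G_j,z}^2=|z|^2$ and $\E\ip{G_j,z}^4\le3|z|^4$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have, for every $\beta>0$,
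\[
\E\,e^{-\beta\ip{G_j,z}^2}\le\exp\big(-\beta|z|^2+\tfrac32\beta^2|z|^4\big).
\]
The rows are independent. So the function
\[
\Psi(G,z)=\beta\big(m|z|^2-|Gz|^2\big)-\tfrac32m\beta^2|z|^4
\]
satisfies $\E\,e^{\Psi(G,z)}\le1$ for each fixed $z$. Apply the Donsker--Varadhan inequality to the joint law of $(G,w)$ and the product of its marginals. It gives $\E\Psi(G,w)\le I(G;w)$. Using \eqref{eq:bias}, \eqref{eq:mi} and $\E|w|^4\le16\kappa v^2$, and then optimizing $\beta$, we obtain
\[
\E|h_\omega|^2\le\inf_{\beta>0}\Big(\frac\theta\beta+12\beta\kappa v^2\Big)=2\sqrt{12\kappa\theta}\;v\le\frac{\delta v}{2}.
\]

\emph{Step 4: conclusion.} Let $F_\omega=\int F\,d\nu_\omega$. Then $F_\omega-h_\omega=\E[F(X_1)-a_1\mid\omega]$, so $\E|F_\omega-h_\omega|^2\le R^\theta_\nu(F)$. By the law of total variance,
\[
v=\E\Var_{\nu_\omega}F+\E|F_\omega|^2\le\E\Var_{\nu_\omega}F+2R^\theta_\nu(F)+\delta v.\qedhere
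\]
\end{proof}

\begin{lemma}[\textbf{Dimension one}]\label{lem:one}
If $\nu$ is log-concave of dimension at most one, then $(1-\delta)\Var_\nu F\le R^\theta_\nu(F)$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(X,U)$, let $Q$ be the product of its marginals, and put $\chi(x,u)=\ip{F(x),a(u)}$. Then $\int\chi\,dP=\E|a(U)|^2$ and $\int\chi\,dQ=0$. Both $\int\chi^2dP$ and $\int\chi^2dQ$ are at most $\kappa v^2$. Squared Hellinger distance is bounded by relative entropy, so $\int(\sqrt{dP}-\sqrt{dQ})^2\le I(X;U)\le\theta$. By the Cauchy--Schwarz inequality,
\[
\E|a(U)|^2=\int\chi\,\big(\sqrt{dP}+\sqrt{dQ}\big)\big(\sqrt{dP}-\sqrt{dQ}\big)\le2\sqrt{\kappa\theta}\,v\le\delta v .
\]
The claim follows from $v=R^\theta_\nu(F)+\E|a(U)|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:loc}}]
The bound on $\theta$ gives $\delta\le1/(2L)$. We claim that every log-concave $\nu$ of dimension at most $2^j$ satisfies
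\[
\Var_\nu F\le\frac{2(j+1)}{(1-\delta)^{j+1}}\int\psi\,d\nu .
\]
For $j=0$ this follows from Lemma~\ref{lem:one}. For $j\ge1$, apply Lemma~\ref{lem:half} with $m=2^{j-1}$, and apply the claim for $j-1$ to each $\nu_\omega$. Since $\E\nu_\omega=\nu$, we get
\[
(1-\delta)\Var_\nu F\le\Big(\frac{2j}{(1-\delta)^j}+2\Big)\int\psi\,d\nu,
\]
which proves the claim for $j$. Finally take $j=L-1$ and use $(1-\delta)^L\ge1-L\delta\ge1/2$.
\end{proof}

\section{Certifiable indivisibility (Proof of Theorem \ref{thm:cert})}

Write $\|W\|_1$ for the sum of the absolute values of the coefficients of a polynomial $W$.

\begin{lemma}[\textbf{Polynomials that vanish on signs}]\label{lem:cube}
If $W(y_1,\dots,y_r)$ has degree at most $M+2$ and vanishes on $\{\pm1\}^r$, then $W\preceq M\|W\|_1\sum_{j=1}^rq_\eta(y_j)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Reduce each monomial of $W$ to a multilinear one by using the identity $y^by_i^2=y^b+y^b(y_i^2-1)$ at most $(M+2)/2\le M$ times. The multilinear remainder vanishes on $\{\pm1\}^r$ and is therefore zero. So $W$ is a linear combination of terms $y^b(y_i^2-1)$ with $\deg y^b\le M$, and the absolute values of the coefficients sum to at most $M\|W\|_1$. Each term satisfies
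\[
\pm2y^b(y_i^2-1)\preceq\eta\,y^{2b}+\eta^{-1}(y_i^2-1)^2 .
\]
Since $M$ is a power of two, repeated use of $2P^2Q^2\preceq P^4+Q^4$ gives
\begin{equation}\label{eq:amgm}
z_1^2\cdots z_M^2\preceq\frac1M\sum_{l=1}^Mz_l^{2M}.
\end{equation}
Take each $z_l$ to be one of the $y_j$ or the constant $1$. This yields $y^{2b}\preceq\sum_j(1+y_j^{2M})$. Hence $\pm y^b(y_i^2-1)\preceq\sum_jq_\eta(y_j)$, and summing proves the lemma.
\end{proof}

\subsection{Arbitrary degree}

Fix $\pE$ and $\eta$. By \eqref{eq:gram}, there is a polynomial map $F$ of degree at most $\tau$ with $\ip{F(x),F(y)}=\pE f(x)f(y)$. Thus $\Var_\nu F=\pE\Var_\nu f$ for every log-concave $\nu$. Put
\[
\phi(x)=\pE\,q_\eta(f(x))\ge0,\qquad N=\lceil784\kappa L^2\rceil,\qquad\theta=1/N.
\]
For $0\le k\le\tau$, a \emph{system of level $k$} consists of affine maps $T_1,\dots,T_{2^k}:\R^d\to\R^d$ and integers $n_1,\dots,n_{2^k}$ such that
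\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $T_1$ is the identity, $n_1=1$, and $N$ divides $n_j$ for all $j>1$;
\item $|n_j|\le\prod_{i=0}^{k-1}N^{\tau-i}$ for all $j$;
\item $\sum_jn_j\,f\circ T_j\in V_{\tau-k}$ for every $f\in V_\tau$.
\end{enumerate}
We prove, by downward induction on $k$, that every system of level $k$ and every log-concave $\nu$ satisfy
\begin{equation}\label{eq:ind}
\Var_\nu F\le b_k\sum_j\int\phi\circ T_j\,d\nu,\qquad b_k=C_1N^{\tau(\tau+1)/2}(8L)^{\tau-k},
\end{equation}
where $C_1$ depends only on $\tau$. The identity map alone is a system of level $0$, and $b_0\le CL^{\tau(\tau+2)}$. So \eqref{eq:ind} proves the theorem with $A=L^{\tau(\tau+2)}$.

\textbf{The case $k=\tau$.} In the $M$ variables $y_j,y_j'$, $j\le2^\tau$, consider the linear form
\[
\ell=\sum_jn_j(y_j-y_j').
\]
At a sign vector with $y_1\ne y_1'$, property (i) gives $\ell\equiv\pm2\pmod{2N}$. As $N\ge2$, it follows that $|\ell|\ge2$ there. Let $P$ be the multilinear polynomial that equals $4/\ell$ at these sign vectors and $0$ at all other sign vectors. It is bounded by $2$ on $\{\pm1\}^M$, so each of its coefficients is at most $2$ in absolute value. The polynomial
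\[
W=(y_1-y_1')^2-P\ell
\]
vanishes on $\{\pm1\}^M$ and has degree at most $M+1$. By (ii), $M\|W\|_1\le C_1N^{\tau(\tau+1)/2}=b_\tau$ for a suitable $C_1$.

Fix $x,x'\in\R^d$ and substitute $y_j=f(T_jx)$ and $y_j'=f(T_jx')$ in Lemma~\ref{lem:cube}. By (iii), $\sum_jn_jf\circ T_j$ is a constant function for every $f$. So $\ell$ becomes the zero polynomial in the coefficients of $f$. Applying $\pE$ gives
\[
|F(x)-F(x')|^2\le b_\tau\sum_j\big(\phi(T_jx)+\phi(T_jx')\big).
\]
Integrating against $\nu\otimes\nu$ and dividing by two gives \eqref{eq:ind}.

\textbf{From $k+1$ to $k$.} Fix a system of level $k<\tau$. Put $r=\tau-k\ge1$ and $\psi=\sum_j\phi\circ T_j$. For $u\in\R^d$ let $S_u(x)=u-x/N$. If $h\in V_r$, the part of $h\circ S_u$ of degree $r$ is $(-1/N)^r$ times that of $h$. Hence
\[
h-(-N)^r\,h\circ S_u\in V_{r-1}.
\]
Adjoining the maps $T_j\circ S_u$, with coefficients $-(-N)^rn_j$, therefore produces a system of level $k+1$.

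Let $\nu$ be any log-concave measure, take $X,X',U$ as in Lemma~\ref{lem:info}, and let $\nu^u$ be the law of $X$ given $U=u$. This law is log-concave, so the induction hypothesis gives
\[
\Var_{\nu^u}F\le b_{k+1}\int(\psi+\psi\circ S_u)\,d\nu^u .
\]
Average over $u$. Since $S_U(X)=X'$ has law $\nu$, we obtain
\[
R^\theta_\nu(F)\le2b_{k+1}\int\psi\,d\nu .
\]
This holds for every log-concave $\nu$ with the same $F$ and $\psi$. Theorem~\ref{thm:loc} now gives $\Var_\nu F\le8Lb_{k+1}\int\psi\,d\nu$, which is \eqref{eq:ind}.\qed

\subsection{No logarithm for $\tau=2$}

Only this subsection uses the recently proved Kannan--Lov\'asz--Simonovits inequality (\citealp[Theorem 1.1]{BKL}; see also \citealp{BaKa}). After an affine change of variables, it states that a log-concave measure $\mu$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:kls}
\Var_\mu h\le C_0\int\ip{\Sigma\nabla h,\nabla h}\,d\mu
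\end{equation}
for all polynomials $h$, with an absolute constant $C_0$. We use it inside a pseudo-expectation as \citet{KS} do, after the symmetrization of \citet{DKS}.

Let $X,X'\sim\nu$ be independent, and put $S=(X+X')/2$ and $Y=(X-X')/2$. Given $S$, the law of $Y$ is symmetric and log-concave. Let $\Sigma_S$ be its covariance, and let $\bar Y$ be a conditionally independent copy of $Y$. Each of the four points $S\pm Y$, $S\pm\bar Y$ has law $\nu$. Since $f$ is quadratic,
\[
z:=\tfrac12\big(f(S+Y)-f(S-Y)\big)=\ip{\nabla f(S),Y}.
\]
Define $\bar z$ in the same way from $\bar Y$, and note that $\Var_\nu f=2\,\E z^2$.

Let $\pi(y)=(5y^3-3y^5)/2$. This polynomial is odd, so $\E[\pi(z)\mid S]=0$. The gradient of $\pi(z)$ in $Y$ is $\pi'(z)\nabla f(S)$, and $\ip{\Sigma_S\nabla f(S),\nabla f(S)}=\E[\bar z^2\mid S]$. As $\pi(z)$ has degree $5\le M=8$ in $f$, we may apply \eqref{eq:kls} under $\pE$, conditionally on $S$. This gives $\pE\,\E\,\pi(z)^2\le C_0\,\pE\,\E\,\pi'(z)^2\bar z^2$. Using $z^2\preceq2(z-\pi(z))^2+2\pi(z)^2$, we conclude that
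\[
\pE\Var_\nu f\le4\,\pE\,\E\big[(z-\pi(z))^2+C_0\,\pi'(z)^2\bar z^2\big].
\]
The bracket is a fixed polynomial of degree $10=M+2$ in the four values $f(S\pm Y)$, $f(S\pm\bar Y)$. If these values are signs, then $z\in\{0,\pm1\}$, where $\pi(z)=z$ and $\pi'(z)=0$. So Lemma~\ref{lem:cube} applies, and it bounds the right-hand side by $C\,\pE\int q_\eta(f)\,d\nu$.\qed

\section{Recovery guarantees (Proofs of Theorems \ref{thm:kernel} and \ref{thm:exact})}\label{app:rec}

\subsection{Proof of Theorem \ref{thm:kernel}}

Write $J=\mathbf 1\{Z=Z'\}$ and $\rho=\E J=\sum_k\lambda_k^2$. Norms without a subscript are $L^2$ norms over two independent labelled points.

\textbf{Concentration.} Let $\mathcal E$ be the event that
\begin{equation}\label{eq:conc}
(1-\eps)\int h^2d\Gamma\le\int h^2d\Gamma_n\le(1+\eps)\int h^2d\Gamma\qquad\text{for all }h\in V_{tM}.
\end{equation}
By \eqref{eq:cw}, every $h\in V_{tM}$ satisfies
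\[
\int h^4d\Gamma\le C\sum_k\lambda_k\Big(\int h^2d\gamma_k\Big)^2\le\frac C\alpha\Big(\int h^2d\Gamma\Big)^2 .
\]
Take an orthonormal basis of the image of $V_{tM}$ in $L^2(\Gamma)$. It has at most $(d+1)^{tM}$ elements, and each entry of its empirical Gram matrix has variance at most $C/(\alpha n)$. Markov's inequality for the squared Frobenius distance to the identity gives $\mathbb P(\mathcal E^c)\le C(d+1)^{2tM}/(\alpha\eps^2n)$. We work on $\mathcal E$ from now on.

\textbf{A feasible solution.} Let $p\in V_t^K$ attain $\eps_t(\Lambda)$. Consider the random polynomial $f=\ip{\xi,p}$ with $\xi$ uniform on $\{\pm1\}^K$. Under $\gamma_k$, write $f=\xi_k+\ip{\xi,p-e_k}$. Khintchine's inequality and \eqref{eq:cw} give
\[
\E_\xi\int|\ip{\xi,p-e_k}|^q\,d\gamma_k\le C\eps^q\qquad\text{for }2\le q\le2M.
\]
Hence $\E_\xi\int(f^2-1)^2d\Gamma\le C\eps^2$ and $\E_\xi\int f^{2M}d\Gamma\le C$. By \eqref{eq:conc}, the expectation $\E_\xi$ is feasible for \eqref{eq:sdp} if $B$ is large enough. This fixes $B$.

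The kernel of this solution is $g^*(x,y)=\ip{p(x),p(y)}$. Since $\E|p(X)-e_Z|^2\le\eps^2$ and $J=\ip{e_Z,e_{Z'}}$, we have $\|g^*-J\|\le2\eps+\eps^2$. Using optimality, and \eqref{eq:conc} in each of the two arguments, we get
\begin{equation}\label{eq:upper}
\|\widehat g\|^2\le\Big(\frac{1+\eps}{1-\eps}\Big)^2\|g^*\|^2\le\rho+C\eps .
\end{equation}

\textbf{The kernel is large within each component.} Let $\pE$ be the solution that defines $\widehat g$. By \eqref{eq:gram}, we may apply \eqref{eq:conc} to $f^2-1$ and to $f^M$ under $\pE$. The constraints in \eqref{eq:sdp} then give
\[
\sum_k\lambda_kQ_k\le C\eps,\qquad\text{where }Q_k=\pE\int q_\eps(f)\,d\gamma_k\ge0 .
\]
Write $\gamma_k$ as the image of a log-concave measure under a polynomial map $P_k$ of degree at most $s$. The linear map $f\mapsto f\circ P_k$ carries $\pE$ to a pseudo-expectation of degree $2M$ over $V_\tau$. So Theorem~\ref{thm:cert} gives $\pE\Var_{\gamma_k}f\le CAQ_k$. Moreover $1-y^2\preceq q_\eps(y)$, whence $\pE\int f^2d\gamma_k\ge1-Q_k$. Therefore
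\[
\iint\widehat g\,d\gamma_k\,d\gamma_k=\pE\int f^2d\gamma_k-\pE\Var_{\gamma_k}f\ge1-CAQ_k .
\]
Multiplying by $\lambda_k^2$, summing, and using $\lambda_k^2\le\lambda_k$ gives $\E[\widehat gJ]\ge\rho-CA\eps$. Together with \eqref{eq:upper}, this yields
\[
\|\widehat g-J\|^2=\|\widehat g\|^2-2\,\E[\widehat gJ]+\rho\le CA\eps ,
\]
which is \eqref{eq:ideal}.\qed

\textbf{Solving the program.} On $\mathcal E$, a polynomial in $V_t$ that vanishes on the sample also vanishes $\Gamma$-almost everywhere. We may therefore restrict $f$ to a complement of these polynomials, and use a basis that is orthonormal in $L^2(\Gamma_n)$. The squared norm of the coefficient vector is then $\int f^2d\Gamma_n$. By \eqref{eq:amgm}, $\pE(\int f^2d\Gamma_n)^M\le\pE\int f^{2M}d\Gamma_n\le B$, so all pseudo-moments are bounded. In time polynomial in $n$, $d^{tM}$ and $\log(1/\eps)$, the ellipsoid method finds a pseudo-expectation that meets the two constraints and the optimal value up to an additive error $\eps^2$. Such errors only change the constants in the proof above.

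\subsection{Proof of Theorem \ref{thm:exact}}

Call a block \emph{good} if its kernel satisfies \eqref{eq:ideal}. Condition on the points of a good block. Since $n\ge2d$, we have $A\le C(\log n)^{\tau(\tau+2)}$. For any $k,l$, the bounds \eqref{eq:ideal} and \eqref{eq:suff} give
\[
\|\widehat g-\mathbf 1\{k=l\}\|_{L^2(\gamma_k\otimes\gamma_l)}\le\frac{\sqrt{CA\eps}}{\alpha}\le\frac{C\sqrt c}{(\log n)^{2\tau}},
\]
where $c$ is the constant in \eqref{eq:suff} and $C$ does not depend on it. In the latent variables, $\widehat g$ is a polynomial of degree at most $2\tau$ under a log-concave product measure. Apply \eqref{eq:cw} with $q=3\log n$. If $c$ is small enough, the $L^q$ norm of $\widehat g-\mathbf 1\{k=l\}$ is at most $1/(2e)$. By Markov's inequality, two independent labelled points outside the block satisfy
\begin{equation}\label{eq:pair}
\mathbb P\big(|\widehat g(X,X')-\mathbf 1\{Z=Z'\}|\ge\tfrac12\big)\le e^{-q}=n^{-3}.
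\end{equation}
By Theorem~\ref{thm:kernel} and a union bound, the probability that some block is not good or some pair is decided wrongly is at most
\[
\frac{C(d+1)^{2tM}(\log n)^{2\tau(\tau+6)}}{c^2\alpha^5n}+\frac1{2n}.
\]
This is at most $n^{-1/2}$ once $n$ exceeds a sufficiently large power of $2d/\alpha$. Outside this event, two indices are joined exactly when their labels agree.\qed

\subsection{Proof of Corollary \ref{cor:bayes}}

The probability that some component has no sample point outside the first block is at most $\alpha^{-1}e^{-\alpha n/2}\le1/n$. Condition on a good first block. By \eqref{eq:pair}, the probability that $\widehat g(X,x_i)$ differs from its target by at least $1/2$ for some $i$ outside the block is at most $n^{-2}$. By Markov's inequality, the conditional probability of this event given the sample is at most $1/n$, except with probability $1/n$. Adding the failure probability from the previous proof gives at most $n^{-1/2}+2/n\le2n^{-1/2}$. For all remaining samples, $\mathbb P(\widehat\sigma(X)\ne Z)\le1/n$. The error of $\sigma_{\rm Bayes}$ is no larger, so the two rules disagree with probability at most $2/n$.\qed

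\section{Necessity of a polylogarithmic factor (Proof of Theorem \ref{thm:lower})}

\begin{lemma}[\textbf{Raising the degree}]\label{lem:amp}
If $\Lambda\in\mathfrak L_s(\alpha)$ and $\eps_t(\Lambda)\le1$, then $\eps_{(2q-1)t}(\Lambda)\le C_{s,t,q}\,\eps_t(\Lambda)^q$ for every integer $q\ge1$.
\end{lemma}

\begin{proof}
Let $h$ be the polynomial of degree at most $2q-1$ with $h(0)=0$ and $h(1)=1$ whose derivatives of orders $1,\dots,q-1$ vanish at both points. For $b\in\{0,1\}$, Taylor expansion gives $|h(y)-b|\le C_q(|y-b|^q+|y-b|^{2q-1})$. Apply $h$ to each coordinate of an optimal $p$. Since $\ell_r$ norms decrease in $r$,
\[
|h(p)-e_k|\le C_q\big(|p-e_k|^q+|p-e_k|^{2q-1}\big).
\]
Take $L^2(\gamma_k)$ norms and use \eqref{eq:cw}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $a=\frac12\log n\ge1$. Take two components of equal weight whose first coordinate $y$ has density $\frac12e^{-|y\mp a|}$, and whose other coordinates are independent standard Gaussians. The choice $p=\frac12(1+y/a,\,1-y/a)$ gives $\eps_1\le1/a$. Lemma~\ref{lem:amp} with $q=\lceil t/2\rceil$, for which $2q-1\le t$, gives $\eps_t\le C(\log n)^{-\lceil t/2\rceil}$.

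The Bayes error is $\frac12e^{-a}=1/(2\sqrt n)$. Given the data, the labels are independent. The largest posterior probability of a label vector is therefore a product over the points, and its expectation is $(1-1/(2\sqrt n))^n\le e^{-\sqrt n/2}$. A partition corresponds to at most two label vectors, which proves the claim.
\end{proof}

\end{document}
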